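\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bc}{\mathrm{bc}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Bi-causal Optimal Transport via Correlated Noise:\\
Holonomy, Sharp Limits, and a Universal Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
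\noindent
A scalable way to parameterize bi-causal couplings is to simulate each Markov process by a flow that reads only its own current state, and to correlate the two noise vectors coordinatewise through a Gaussian copula that reads both states. We study what this design can compute. We allow arbitrary measurable flows with exact marginals, any noise dimension, and $r$ successive copula layers.

For one transition from a finite connected family of starting pairs with unique invertible optimal maps, we identify the least depth that reaches the optimal cost. It is the length of the iterated-squares series of the holonomy group of those maps. Thus a finite depth suffices exactly when this group is a finite $2$-group. The loss can be total. For every depth and every $\varepsilon>0$ there are finite-state chains with quadratic bi-causal cost at most $\varepsilon$, for which every coupling of that depth costs at least $2-\varepsilon$ and independence costs at most $2+\varepsilon$. For one Gaussian transition with $p$ factors, quadratic cost and a prescribed joint starting law, we compute the exact worst-case fraction of the optimal gain that one layer retains. It is $2/\pi$ for $p=2$ and is asymptotic to $\sqrt{2/(\pi p)}$. Conversely, growing depth is universal. A card shuffle placed in front of any two simulators approximates every bi-causal coupling weakly, with exact marginals and without a penalty.
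\end{abstract}

\section{Introduction}

Bi-causal optimal transport (OT) compares two stochastic processes through couplings in which neither process learns about the other's future \citep{pflug2012,backhoff2017}. Such a coupling is built one period at a time. For each pair of current states, one chooses a joint law with the two prescribed transition laws as marginals. These marginal constraints are the main computational burden, because they must hold at every pair of states.

Simulation offers a way to satisfy them automatically. One writes each transition as a function of the process's own state and fresh noise, and couples only the noise. Common random numbers and antithetic variates work in this way. \citet{cao2026} turn the idea into a trainable model. Their implementation uses two conditional normalizing flows, each reading its own last state, and a network that reads both states and outputs one Gaussian correlation per noise coordinate. It is accurate on their benchmark, which has isotropic Gaussian increments. Their analysis, however, measures the optimization error against the best member of the parameterized class. It leaves open how far that member is from the bi-causal optimum.

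The answer is not evident. Flows can rearrange their noise arbitrarily, the noise dimension can be enlarged, and the correlations can vary with both states. Every single coupling of two laws can be produced in this way. The difficulty is that the flow used at a state must serve all possible states of the other process.

\paragraph{Our work and contributions.}
We study this approximation problem with no regularity or size restriction on the flows, which are required to reproduce the marginals exactly. We also allow $r$ copula layers per period, each chosen after the previous layers are observed. Depth zero is common random numbers. The model of \citet{cao2026} has depth one.

\emph{An exact criterion.}
Consider one transition from a finite connected family of starting pairs, each with a unique and invertible optimal map. Composing these maps around loops of starting states generates a group $H$. Let $\Phi(H)$ be the subgroup generated by squares. We prove that depth $r$ has no optimality gap if and only if $\Phi^r(H)$ is trivial (Theorem~\ref{thm:holonomy}). Hence no fixed depth suffices, even approximately, unless $H$ is a finite $2$-group. In a two-period planar hedging problem with Gaussian transitions, this rules out an optimal coupling of any finite depth. It also forces a positive gap at each depth under any bound on the flows' Lipschitz constant in the state, within each volatility regime (Corollary~\ref{cor:hedging}).

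\emph{The size of the loss.}
For every fixed depth, we construct problems with quadratic cost in which the optimal cost is almost zero, while every coupling of that depth is almost as costly as independence (Theorem~\ref{thm:failure}). This holds for finite-state chains, even real-valued ones. It also holds for one Gaussian-mixture transition when the joint starting law is prescribed. For one Gaussian transition with $p$ factors and a prescribed starting law, we find the sharp worst-case efficiency of a single layer under quadratic cost (Theorem~\ref{thm:gaussian}).

\emph{A universal construction.}
We give flows that depend neither on the cost nor on the other process, and for which correlations $\pm1$ approximate every bi-causal coupling weakly as the depth grows (Theorem~\ref{thm:universal}). If all transition probabilities are multiples of $1/k$, depth $O(k\log(N/\delta))$ gives total variation error $\delta$ over $N$ periods. The logarithmic dependence on $1/\delta$ is necessary (Corollary~\ref{cor:three}).

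\paragraph{Related literature.}
Numerical methods for bi-causal OT include linear programming and Sinkhorn iterations \citep{eckstein2024} and fitted value iteration \citep{bayraktar2025}. Common noise is optimal for certain monotone scalar models \citep{ruschendorf1985,backhoff2022}. For diffusions, \citet{bionnadal2019} optimize over full correlation matrices, and \citet{gunasingam2026} compare synchronous and optimal couplings of Gaussian processes. In simulation, \citet{glasserman1992} give guarantees for common random numbers, and \citet{ghosh2003} study limits of Gaussian copulas with quantile transforms. Our lower bounds hold for every choice of noise representation.

The depth-zero cases of our negative results have clear antecedents. Trivial holonomy is the compatibility condition for transport maps \citep{boissard2015}. Holonomy for Gaussian laws goes back to \citet{uhlmann1986}; see also \citet{abdelgalil2024}. Obstructions to coupling many laws at once are studied by \citet{li2019}. We borrow the noisy cube modulo a permutation group from \citet{khot2015} and \citet{khot2006}. The Khot--Vishnoi constraints form an elementary abelian $2$-group, so a single copula layer satisfies all of them. Defeating copulas therefore takes a different group and a new inequality (Lemma~\ref{lem:hilbert}).

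Finally, a one-period bi-causal kernel is a no-signalling box in the sense of \citet{popescu1994}. \citet{dupuis2007} showed that finitely many binary boxes cannot simulate every box exactly, by a divisibility obstruction. \citet{forster2011} showed that they can do so approximately. These are the closest precedents for Theorems~\ref{thm:holonomy} and~\ref{thm:universal}, respectively. Our criterion determines the exact depth, covers continuous laws and fractional correlations, and is uniform in the noise dimension. Our construction has an explicit depth bound and uses the coupling of transposition shuffles in \citet{aldous1983}.

\paragraph{Paper organization.}
Section~\ref{sec:setup} defines the model. Section~\ref{sec:exact} gives the exact criterion, Section~\ref{sec:limits} quantifies the loss, and Section~\ref{sec:algorithm} gives the universal construction. Section~\ref{sec:application} treats the hedging example. The proofs are in the appendices.

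\section{Flow--copula couplings of Markov sequences}
\label{sec:setup}

\subsection{Set-up and notation}

Let $\mu,\mu'$ be Markov laws on $(\R^d)^{N+1}$, with initial laws $\mu_0,\mu_0'$ and Borel transition kernels $T_n,T_n'$ for $n\in[N]:=\{1,\dots,N\}$. For a law $\lambda$ on $\R^d\times\R^d$, let $\Pi_{\bc}(\lambda)$ be the set of laws of pairs $(Y,Y')$ with the following two properties. First, $(Y_0,Y_0')\sim\lambda$. Second, given the joint past, $Y_n\sim T_n(\cdot\,|\,Y_{n-1})$ and $Y_n'\sim T_n'(\cdot\,|\,Y_{n-1}')$. For nonnegative Borel costs $c_n$, put
\[
W_{\bc}(\lambda)=\inf_{\pi\in\Pi_{\bc}(\lambda)}\E_\pi\sum_{n=0}^Nc_n(Y_n,Y_n'),
\qquad
W_{\bc}(\mu,\mu')=\inf_{\lambda\in\Pi(\mu_0,\mu_0')}W_{\bc}(\lambda),
\]
where $\Pi(\mu_0,\mu_0')$ is the set of couplings of the initial laws. The second quantity is the bi-causal OT value. The first is the value from a \emph{prescribed start}. It is the relevant quantity when the simulator is run from observed states, and in each step of dynamic programming.

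\subsection{Flow--copula parameterization}

\paragraph{Copulas.}
A \emph{copula of depth $r$ and width $m$} is the law of a pair $U=(U^0,\dots,U^r)$, $V=(V^0,\dots,V^r)$ with layers in $\R^m$, generated as follows. The layer $U^0=V^0$ is standard Gaussian. For $j\in[r]$, given the earlier layers of both vectors, the pairs $(U_i^j,V_i^j)$, $i\in[m]$, are independent. Each is bivariate normal with standard marginals and correlation $\varrho_i^j\in[-1,1]$, where $\varrho^j$ is a Borel function of the earlier layers. Both $U$ and $V$ are then standard Gaussian.

\paragraph{Flows.}
A \emph{flow} for $T_n$ is a Borel map $f_n$ such that $f_n(y,U)\sim T_n(\cdot\,|\,y)$ for all $y$. It need not be invertible or continuous. Given flows $f_n$ for $T_n$ and $g_n$ for $T_n'$, a \emph{flow--copula coupling of depth $r$} is generated by
\begin{equation}\label{eq:model}
Y_n=f_n(Y_{n-1},U_n),\qquad Y_n'=g_n(Y_{n-1}',V_n).
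\end{equation}
Given the past, $(U_n,V_n)$ is a copula of depth $r$. Its correlations may depend, in a Borel way, on both initial states and on all earlier noise.

Every such coupling is bi-causal. We define $W_r(\lambda)$ and $W_r(\mu,\mu')$ as above, with the infimum restricted to flow--copula couplings of depth $r$ and arbitrary finite width. Thus $W_0\ge W_1\ge\dots\ge W_{\bc}$.

\begin{remark}[Relation to the implemented model]
When its marginals are fitted exactly, the model in Appendix~E of \citet{cao2026} is the case $r=1$, $m=d$, with invertible flows and with layer zero unused. Their relaxed formulation admits general joint kernels, and our lower bounds do not concern that larger class.
\end{remark}

\section{Exact representation}
\label{sec:exact}

We first examine a single dynamic programming step, in which $c_1$ may be a continuation value.

\subsection{Holonomy of the optimal maps}

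For finitely supported $\lambda$, form the bipartite graph whose edges are the pairs $(y,y')$ charged by $\lambda$. Attach to each vertex $v$ its transition law $\alpha_v$.

\begin{assumption}\label{asm:maps}
We have $N=1$ and $c_0=0$, and $c_1$ is lower semicontinuous. The law $\lambda$ is finitely supported and its graph is connected. For each edge $e=(y,y')$, the OT problem between $\alpha_y$ and $\alpha_{y'}$ has a finite value and a unique minimizer. This minimizer is induced by an almost everywhere invertible map $\sigma_e$.
\end{assumption}

The condition on the edges holds for quadratic cost and absolutely continuous laws with finite second moments \citep{brenier1991}. Assign $\sigma_e^{-1}$ to a reversed edge, and let $\sigma_w$ be the composition of the maps along a walk $w$. Fix a vertex $o$. The \emph{holonomy group} is
\[
H=\{\sigma_w:\ w\text{ is a closed walk at }o\}.
\]
It is a finitely generated group of $\alpha_o$-preserving maps, identified when they agree almost everywhere. For any group $K$, let $\Phi(K)$ be the subgroup generated by $\{k^2:k\in K\}$. Let $\Phi^r$ be the $r$-th iterate, with $\Phi^0(K)=K$.

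\subsection{The depth criterion}

Let $\mathcal S_r$ be the group of \emph{triangular sign maps}
\[
t(u^0,\dots,u^r)=(u^0,s^1u^1,\dots,s^ru^r).
\]
Here $s^j\in\{\pm1\}^m$ is a Borel function of $u^0,\dots,u^{j-1}$, and products are coordinatewise. These maps preserve Gaussian measure. If $t$ fixes layers $0,\dots,j-1$, then $t^2$ also fixes layer $j$. Hence
\begin{equation}\label{eq:law}
\Phi^r(\mathcal S_r)=\{\id\},\qquad t^{2^r}=\id\quad\text{for all }t\in\mathcal S_r.
\end{equation}
Fractional correlations can be rounded to sign maps, with a loss that does not depend on the width.

\begin{lemma}[Rounding to signs]\label{lem:round}
For every copula $(U,V)$ of depth $r$, there is a random $t\in\mathcal S_r$, independent of $U$, such that
\[
\E\,\rho\big(f(U),g(tU)\big)\le 3^r\,\E\,\rho\big(f(U),g(V)\big)
\]
for all Borel maps $f,g$ into a separable metric space with metric $\rho$.
\end{lemma}

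\begin{theorem}[Depth criterion]\label{thm:holonomy}
Under Assumption~\ref{asm:maps}, the following statements are equivalent for each $r\ge0$.
\begin{enumerate}
\item[(i)] $W_r(\lambda)=W_{\bc}(\lambda)$.
\item[(ii)] Some flow--copula coupling of depth $r$ attains $W_{\bc}(\lambda)$.
\item[(iii)] $\Phi^r(H)=\{\id\}$.
\end{enumerate}
In particular, these statements hold for some $r$ if and only if $H$ is a finite $2$-group.
\end{theorem}

\begin{remark}[Proof sketch]
After rounding, a nearly optimal coupling represents each $\sigma_e$ approximately by a sign map. The identities \eqref{eq:law} then pass to $H$. Conversely, each quotient $\Phi^{j-1}(H)/\Phi^j(H)$ is a vector space over $\mathbb F_2$. One copula layer can add any chosen vector of that space by flipping signs.
\end{remark}

Thus one layer suffices exactly when every loop of optimal maps is an involution. For quadratic cost, $H$ is trivial for continuous scalar laws and for nondegenerate Gaussian laws with commuting covariances. Section~\ref{sec:application} shows that it can be infinite for four planar Gaussian laws.

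\section{Approximation limits}
\label{sec:limits}

Theorem~\ref{thm:holonomy} says when there is a gap. We now ask how large it can be, and take the quadratic cost $|y-y'|^2$ throughout this section.

\subsection{Fixed depth can lose the entire gain}

Lemma~\ref{lem:round} is informative only when the error is small. The next lemma also controls couplings that succeed with small probability. We write $\avg$ for the uniform average over a finite group.

\begin{lemma}[Hilbert space bound]\label{lem:hilbert}
Let $G$ be a finite group with $c$ conjugacy classes, and fix $r$ and $m$. There is an orthogonal representation $\Pi$ of $G$ on a real Hilbert space, and a unit vector $A(h)$ for each Borel map $h:(\R^m)^{r+1}\to G$, with the following properties.
\begin{enumerate}
\item[(a)] $A(h\gamma^{-1})=\Pi(\gamma)A(h)$ for all $\gamma\in G$.
\item[(b)] $\P\big(h(U)=h'(V)\big)^{2^r}\le\ip{A(h)}{A(h')}$ for all $h,h'$ and every copula of depth $r$. In particular, these inner products are nonnegative.
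\item[(c)] $\avg_\gamma\ip{\Pi(\gamma)A(h)}{A(h)}\le c\,|G|^{-2^{-r}}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Total loss at every fixed depth]\label{thm:failure}
For every $r\ge0$ and $\varepsilon>0$, there is a dimension $d$ for which both statements below hold.
\begin{enumerate}
\item[(i)] For $N=1$, there are a finitely supported $\lambda$ and a kernel $T_1=T_1'$ whose values are finite mixtures of nondegenerate Gaussian laws, such that
\[
W_{\bc}(\lambda)\le\varepsilon,\qquad W_r(\lambda)\ge2-\varepsilon.
\]
\item[(ii)] For $N=2$, there are finite-state Markov laws $\mu,\mu'$ such that
\[
W_{\bc}(\mu,\mu')\le\varepsilon,\qquad W_r(\mu,\mu')\ge2-\varepsilon.
\]
\end{enumerate}
In both cases, simulating the two processes independently costs at most $2+\varepsilon$. Statement (ii) also holds for real-valued finite-state chains, with horizon $d+1$ and stage costs $(y-y')^2/d$.
\end{theorem}

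\begin{remark}[Proof sketch]
The states are the orbits of two nearby points of a discrete cube under $G=\mathrm{GL}_n(\mathbb F_q)$. Each process moves to a uniform point of its orbit. A general coupling can apply the same group element to both points, at little cost. Distinct points of an orbit are almost orthogonal, so a useful coupling must often match the group elements. Lemma~\ref{lem:hilbert} turns a flow into a Hilbert-valued function on the cube whose Fourier coefficients are all tiny. Such a function does not survive the noise that separates the two points.
\end{remark}

\subsection{The sharp constant for Gaussian transitions}

Let $N=1$ and $c_0=0$. A \emph{$p$-factor Gaussian model} has transitions
\[
Y_1=b(Y_0)+\Sigma(Y_0)\xi,\qquad Y_1'=b'(Y_0')+\Sigma'(Y_0')\xi',
\]
where $\xi,\xi'$ are standard Gaussian in $\R^p$. The coefficients are bounded and Borel, with $\Sigma,\Sigma'$ taking values in $\R^{d\times p}$. Let $W_{\rm ind}(\lambda)$ be the cost under independent noise. For $\theta$ uniform on the unit sphere of $\R^p$, put
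\[
\kappa_p=\E|\theta_1|=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p+1)/2)}.
\]

\begin{theorem}[Sharp efficiency of one layer]\label{thm:gaussian}
For every $p$-factor Gaussian model and every $\lambda$,
\[
W_{\rm ind}(\lambda)-W_1(\lambda)\ \ge\ \kappa_p\big(W_{\rm ind}(\lambda)-W_{\bc}(\lambda)\big).
\]
Flows that are affine in the noise, with width $p$, achieve this bound. No larger constant is valid for all $p$-factor models, all state dimensions $d$ and all $\lambda$.
\end{theorem}

We have $\kappa_2=2/\pi$, $\kappa_3=1/2$, and $\kappa_p\sim\sqrt{2/(\pi p)}$. Since $W_1$ is an infimum over all flows and widths, nonlinear flows and additional noise do not improve this worst case.

\section{A universal algorithm and its convergence guarantee}
\label{sec:algorithm}

We now show that depth removes the obstruction. Fix any Borel simulators $F_n(y,\cdot)$ and $F_n'(y',\cdot)$ that map the uniform law on $[0,1]$ to $T_n(\cdot\,|\,y)$ and $T_n'(\cdot\,|\,y')$. Algorithm~\ref{alg:shuffle} prepares their input by shuffling a deck of $k$ cards, with $k$ even.

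\begin{algorithm}[ht]
\caption{Shuffle flow of depth $r$ and width $k/2$}\label{alg:shuffle}
\KwIn{state $y$; simulator $F_n$; noise $U=(U^0,\dots,U^r)$.}
\KwOut{a sample from $T_n(\cdot\,|\,y)$.}
\textbf{Common noise:} from the first coordinate of $U^0$, generate independent uniform perfect matchings $M_1,\dots,M_r$ of $[k]$, a uniform position $J\in[k]$, and uniforms $\zeta,\zeta^*\in[0,1]$\;
\textbf{Initialize:} place card $a$ at position $a$, for $a\in[k]$\;
\For{$j=1,\dots,r$}{for each $i\in[k/2]$, swap the cards at the $i$-th pair of positions of $M_j$ if $U_i^j>0$\;}
\textbf{Output:} $F_n\big(y,(a-\zeta)/k\big)$, where $a$ is the card at position $J$.
\end{algorithm}

The selected card is uniform because $J$ is, so this is an exact flow. The variable $\zeta^*$ is reserved for the copula. The second process runs the same algorithm with $F_n'$ and $V$.

\begin{theorem}[Universality]\label{thm:universal}
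Let $\pi\in\Pi_{\bc}(\lambda)$. There are laws $\pi^k$, indexed by even $k$, that converge weakly to $\pi$ and have the following property. For every $r$, the flows of Algorithm~\ref{alg:shuffle} and suitable correlations in $\{\pm1\}$ generate a coupling $\pi^{k,r}\in\Pi_{\bc}(\lambda)$ with
\[
\mathrm{TV}(\pi^{k,r},\pi^k)\le N\Big(1-\frac1{k-1}\Big)^r.
\]
If the simulators are constant on each interval $((a-1)/k,a/k)$, then $\pi^k=\pi$.

Consequently, $W_r(\lambda)\downarrow W_{\bc}(\lambda)$ whenever each $c_n$ is continuous and is bounded by a sum $a_n(y)+b_n(y')$ of functions integrable under the two time-$n$ marginals.
\end{theorem}

\begin{remark}[Proof sketch]
To match card $a$ with card $\sigma(a)$, the copula uses equal signs, except when a pair of positions holds two such partners in the two decks. It then uses opposite signs. Exactly one deck swaps, the partners are aligned, and they stay aligned afterwards.
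\end{remark}

Every choice of correlations is feasible here. Bi-causal OT is therefore approximated by an unconstrained control problem with binary decisions: use the same noise coordinate, or its negative. This is a statement about representation. It gives no training guarantee, and $k$ may need to be large for continuous laws.

\begin{corollary}[Exponential convergence in depth is optimal]\label{cor:three}
There is a one-period problem with four starting pairs, three outcomes per transition and costs in $\{0,1\}$ such that $W_{\bc}(\lambda)=0$ and
\[
\tfrac14\,6^{-r}\le W_r(\lambda)\le(4/5)^r\qquad\text{for all }r\ge0.
\]
\end{corollary}

\begin{remark}[Full correlation matrices]
The coordinatewise form of the copula is essential to our lower bounds. With arbitrary correlation matrices, one layer of width $k$ can replace the shuffle. Each flow selects the index of its largest coordinate, and the copula makes $V$ a permutation of $U$.
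\end{remark}

\section{Application to robust hedging}
\label{sec:application}

The hedging experiment of \citet{cao2026} minimizes the expected quadratic tracking error over bi-causal couplings. We consider the same criterion under switching volatility. All transitions have Gaussian densities, and the initial coupling is free.

Let $d=N=2$ and $c_n(y,y')=|y-y'|^2$. Put $\Sigma_\theta=R_\theta\,\mathrm{diag}(3,1)R_\theta^\top$, where $R_\theta$ is rotation by $\theta$. Let $\theta(y)=0$ if the first coordinate of $y$ is positive, and $\theta(y)=\pi/2$ otherwise. With standard Gaussian initial states and innovations, define
\[
Y_1=\xi_1,\quad Y_2=\Sigma_{\theta(Y_1)}\xi_2,
\qquad
Y_1'=Y_0'+\xi_1',\quad Y_2'=\Sigma_{\theta(Y_1')+\pi/4}\,\xi_2'.
\]

\begin{corollary}[Switching volatility]\label{cor:hedging}
In this model $W_{\bc}(\mu,\mu')=22-4\sqrt{17}$, and the following statements hold for every $r$.
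\begin{enumerate}
\item[(i)] No flow--copula coupling of depth $r$ attains this value.
\item[(ii)] For every $\Lambda<\infty$ there is $\delta>0$, independent of the width, with the following property. Suppose $y\mapsto f_2(y,\cdot)$ and $y\mapsto g_2(y,\cdot)$ are $\Lambda$-Lipschitz into Gaussian $L^2$ on each of the two open half-planes where $\theta$ is constant. Then every coupling of depth $r$ with these flows costs at least $W_{\bc}(\mu,\mu')+\delta$.
\end{enumerate}
\end{corollary}

The excess cost in (ii) remains with exact marginals and perfect optimization. Tests of marginal fit cannot detect it, since both path laws are correct.

\section{Discussion}

For flows that read only their own state, the depth of a coordinatewise Gaussian copula is a resource that noise dimension and flow complexity cannot replace. The holonomy group gives the depth needed for an exact one-step solution. Any fixed depth can lose almost the whole benefit of coupling, while growing depth approximates every bi-causal coupling.

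Some restriction on what the flows observe is necessary for a gap. For absolutely continuous path laws, bi-adapted maps are weakly dense among bi-causal couplings \citep[Theorem~1.4]{beiglbock2022}. Such a map can be run with common noise if the start is free and each flow reads its whole past, because either past determines the other. For a free start and densities at every step, our negative results are limited to Corollary~\ref{cor:hedging}.

Two questions remain open. We do not know the optimal dependence of the depth on $k$ at fixed accuracy: it is unbounded by Theorem~\ref{thm:failure} and at most linear by Theorem~\ref{thm:universal}. We also do not know whether full correlation matrices of a fixed width are universal when the flows are unrestricted.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Omitted proofs in Section~\ref{sec:exact}}

We use the following consequence of Lusin's theorem.

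\begin{lemma}\label{lem:lusin}
Let $\varphi$ be a Borel map between Euclidean spaces, and let $Z_i\sim\alpha$ for all $i$.
\begin{enumerate}
\item[(a)] If $\widetilde Z_i\sim\alpha$ and $Z_i-\widetilde Z_i\to0$ in probability, then $\varphi(Z_i)-\varphi(\widetilde Z_i)\to0$ in probability.
\item[(b)] If the law of $(Z_i,Z_i')$ converges weakly to $(\id,\varphi)_\#\alpha$, then $\varphi(Z_i)-Z_i'\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho(z,z')=|z-z'|\wedge1$. Given $\varepsilon>0$, choose a bounded uniformly continuous $\psi$ with $\int\rho(\varphi,\psi)\,d\alpha<\varepsilon$. Replacing $\varphi$ by $\psi$ shows that, in both cases, the expected $\rho$-distance has upper limit at most $2\varepsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

We condition on layer zero and induct on the number $r$ of remaining layers. The construction is jointly Borel in any parameters of the copula, and we include this in the induction hypothesis. For $r=0$, take $t=\id$.

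For the induction step, let $\varrho$ be the correlation vector of layer one. Write $\varrho_i=s_i|\varrho_i|$ with $s_i\in\{\pm1\}$. Using auxiliary Gaussian variables, construct standard Gaussian vectors $Z_0=U^1$, $Z_1$, $Z_2$ whose coordinate triples are independent and have all pairwise correlations equal to $|\varrho_i|$. This covariance matrix is positive semidefinite. Each of the pairs
\[
(Z_0,sZ_1),\qquad(Z_2,sZ_1),\qquad(Z_2,sZ_0)
\]
has the law of $(U^1,V^1)$. Apply the induction hypothesis, with independent auxiliary randomness, to the conditional copulas given these three pairs. This gives sign maps $t_1,t_2,t_3$ on the last $r-1$ layers. With $\bar U=(U^2,\dots,U^r)$, define
\[
t(U^1,\bar U)=\big(sU^1,\ t_3t_2^{-1}t_1\bar U\big).
\]
For each value of the auxiliary randomness, this is a triangular sign map. Consider the chain
\[
f(Z_0,\bar U),\quad g(sZ_1,t_1\bar U),\quad f(Z_2,t_2^{-1}t_1\bar U),\quad g(sZ_0,t_3t_2^{-1}t_1\bar U).
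\]
Given $U^1$ and all auxiliary variables, both $\bar U$ and $t_2^{-1}t_1\bar U$ are standard Gaussian. Each of the three consecutive distances therefore has expectation at most $3^{r-1}\E\rho(f(U),g(V))$. The triangle inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:holonomy}}

Clearly (ii) implies (i). We write $f_v$ for the flow at a vertex $v$, on either side of the graph.

\medskip\noindent\underline{Step 1: (i) implies (iii).}
Take a minimizing sequence of couplings of depth $r$. Their widths may vary, and we suppress the sequence index. On each edge $e=(y,y')$, the law of the outputs is a minimizing sequence for the corresponding OT problem. By tightness, lower semicontinuity and uniqueness, it converges weakly to $(\id,\sigma_e)_\#\alpha_y$. Lemma~\ref{lem:lusin}(b) gives $\sigma_ef_y(U)-f_{y'}(V)\to0$ in probability. Lemma~\ref{lem:round}, with the metric $|z-z'|\wedge1$, then gives random sign maps $t_e$, jointly independent of $U$, such that
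\[
\sigma_ef_y(U)-f_{y'}(t_eU)\to0\quad\text{in probability}.
\]
Given the maps $t_e$, any composition of them and their inverses preserves the law of $U$. We may therefore substitute such a composition for $U$. By Lemma~\ref{lem:lusin}(a), the displayed relation also holds for the reversed edge, with $\sigma_e^{-1}$ and $t_e^{-1}$. The same lemma and induction on the length show that, for every closed walk $w$ at $o$,
\[
\sigma_wf_o(U)-f_o(t_wU)\to0\quad\text{in probability},
\]
where $t_w$ is the composition of the sign maps along $w$.

Let $K$ be the fundamental group of the graph at $o$. The assignments $w\mapsto\sigma_w$ and $w\mapsto t_w$ are homomorphisms from $K$, and the first is onto $H$. If $w\in\Phi^r(K)$, then $t_w=\id$ by \eqref{eq:law}. Since $f_o(U)\sim\alpha_o$ throughout the sequence, $\sigma_w=\id$ almost everywhere. Surjectivity gives $\Phi^r(H)=\{\id\}$.

\medskip\noindent\underline{Step 2: (iii) implies (ii).}
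Put $H_j=\Phi^j(H)$. The subgroup $H_j$ is normal in $H_{j-1}$. The quotient has exponent at most two and is therefore abelian. If $H_{j-1}$ is finitely generated, the quotient is $\mathbb F_2^{m_j}$ for a finite $m_j$, and the finite-index subgroup $H_j$ is again finitely generated. By induction, $H$ is a finite $2$-group.

Choose coset representatives $\ell_j(x)\in H_{j-1}$ for $x\in\mathbb F_2^{m_j}$. Let $x_j\in\mathbb F_2^{m_j}$ record the signs of the first $m_j$ coordinates of $U^j$, and put
\[
\gamma(U)=\ell_1(x_1)\cdots\ell_r(x_r).
\]
For any $h_0\in H$, there are elements $h_j\in H_j$, depending only on $h_0,x_1,\dots,x_j$, such that
\[
h_{j-1}\ell_j(x_j)=\ell_j(x_j+\bar h_{j-1})\,h_j.
\]
Here $\bar h_{j-1}$ is the class of $h_{j-1}$ in $H_{j-1}/H_j$. In layer $j$, use correlation $-1$ on the support of $\bar h_{j-1}$ and $+1$ elsewhere. Since $h_r=\id$, this copula satisfies $\gamma(V)=h_0\gamma(U)$ almost surely.

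Generate $Z\sim\alpha_o$ from $U^0$. For each vertex $v$, fix a walk from $o$ to $v$ with composed map $\tau_v$, and set $f_v(U)=\tau_v(\gamma(U)Z)$. This has law $\alpha_v$. On the edge $e=(y,y')$, use the above copula with $h_0=\tau_{y'}^{-1}\sigma_e\tau_y\in H$. Then $f_{y'}(V)=\sigma_ef_y(U)$ almost surely, which is optimal.

\medskip
Finally, a nontrivial finite $2$-group has a quotient of order two, so $\Phi$ strictly reduces it. Together with Step 2, this proves the last assertion. \qed

\section{Omitted proofs in Section~\ref{sec:limits}}

Let $X,X'$ be square-integrable Hilbert-valued functions of a standard Gaussian vector in $\R^m$. Denote their coefficients in the orthonormal Hermite basis by $X_\alpha,X_\alpha'$. For one layer $(U,V)$ with correlation vector $\varrho$, Mehler's formula gives
\begin{equation}\label{eq:mehler}
\E\ip{X(U)}{X'(V)}=\sum_\alpha\varrho^\alpha\ip{X_\alpha}{X_\alpha'}\le\sum_\alpha\big|\ip{X_\alpha}{X_\alpha'}\big|.
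\end{equation}

\subsection{Proof of Lemma~\ref{lem:hilbert}}

\noindent\underline{Step 1: Construction.}
We first omit layer zero, and define $A_j(h)$ for maps $h$ of $j$ layers. For $j=0$, the map is a constant $h\in G$. Put $A_0(h)=\delta_h\in\R^G$ and $\Pi_0(\gamma)\delta_h=\delta_{h\gamma^{-1}}$. Properties (a)--(c) are immediate.

For $j\ge1$, fix the first layer and put $X(u)=A_{j-1}(h(u,\cdot))$. Define
\[
A_j(h)=\bigoplus_\alpha\frac{X_\alpha\otimes X_\alpha}{\|X_\alpha\|},
\qquad
\Pi_j=\bigoplus_\alpha\Pi_{j-1}\otimes\Pi_{j-1},
\]
with zero in the summands where $X_\alpha=0$. This is the usual tensor lift that identifies a vector with its negative. By induction, the construction is Borel in any parameter of $h$. Parseval's identity gives $\|A_j(h)\|=1$, and (a) is inherited from the previous level.

\medskip\noindent\underline{Step 2: Property (b).}
Define $X'$ from $h'$ in the same way. Given the first layer, the remaining layers form a copula with $j-1$ layers. Jensen's inequality, the induction hypothesis and \eqref{eq:mehler} give
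\[
\P\big(h(U)=h'(V)\big)^{2^{j-1}}\le\sum_\alpha\big|\ip{X_\alpha}{X_\alpha'}\big|.
\]
Since $\sum_\alpha\|X_\alpha\|\|X_\alpha'\|\le1$, the Cauchy--Schwarz inequality bounds the square of the right side by
\[
\sum_\alpha\frac{\ip{X_\alpha}{X_\alpha'}^2}{\|X_\alpha\|\|X_\alpha'\|}=\ip{A_j(h)}{A_j(h')}.
\]

\noindent\underline{Step 3: Property (c).}
Let $\psi$ be the sum of the irreducible complex characters $\chi_\nu$ of $G$. It is real-valued, and $\avg\psi^2=c$. For a vector $a$, put $\varphi_a(\gamma)=\ip{\Pi_{j-1}(\gamma)a}{a}$. After complexifying and decomposing into irreducible representations $\nu$ of dimensions $d_\nu$, we can write
\[
\varphi_a(\gamma)=\sum_\nu\tr\big(\nu(\gamma)R_\nu\big),\qquad R_\nu\succeq0,\qquad\sum_\nu\tr R_\nu=\|a\|^2.
\]
Schur orthogonality gives $\avg(\varphi_a\bar\chi_\nu)=\tr R_\nu/d_\nu$, and
\[
\avg\varphi_a^2=\sum_\nu\frac{\tr R_\nu^2}{d_\nu}\le\|a\|^2\sum_\nu\frac{\tr R_\nu}{d_\nu}=\|a\|^2\avg(\varphi_a\psi).
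\]
Apply this to each $X_\alpha$. By Parseval's identity, $\bar\varphi:=\sum_\alpha\varphi_{X_\alpha}=\E\,\varphi_{X(U)}$. The induction hypothesis shows that $0\le\bar\varphi\le1$ and $\avg\bar\varphi\le c\,|G|^{-2^{-(j-1)}}$. Hence
\[
\avg_\gamma\ip{\Pi_j(\gamma)A_j(h)}{A_j(h)}
=\sum_\alpha\frac{\avg\varphi_{X_\alpha}^2}{\|X_\alpha\|^2}
\le\avg(\bar\varphi\psi)\le\sqrt{c\,\avg\bar\varphi}\le c\,|G|^{-2^{-j}}.
\]

\medskip
To restore layer zero, let $A(h)$ be the function $u^0\mapsto A_r(h(u^0,\cdot))$, regarded as an element of Gaussian $L^2$. Integration preserves (a) and (c), and Jensen's inequality gives (b). \qed

\subsection{Proof of Theorem~\ref{thm:failure}}

Fix $t,\eta\in(0,1)$ and a prime $q\ge4/t^2$. Limits below are taken as $n\to\infty$, with $r,t,\eta,q$ fixed. They are uniform over widths, flows and copulas.

\medskip\noindent\underline{Step 1: The group and the cube.}
Let $G=\mathrm{GL}_n(\mathbb F_q)$ and $d=q^n$. Then $q^{n(n-1)}\le|G|\le q^{n^2}$. A conjugacy class is determined by its invariant factors, which are monic polynomials with degrees summing to $n$. Hence $G$ has at most $(2q)^n$ conjugacy classes. The bound in Lemma~\ref{lem:hilbert}(c) is therefore at most
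\[
\tau:=(2q)^n\,q^{-n(n-1)2^{-r}},
\]
and $(d+1)^j\tau\to0$ for every fixed $j$.

Let $\Omega=\{\pm d^{-1/2}\}^{\mathbb F_q^n}$. This is a set of unit vectors, on which $G$ acts by permuting coordinates. Write $[x]$ for the orbit of $x$. Let $x$ be uniform on $\Omega$, and obtain $y$ by flipping each coordinate independently with probability $\eta/2$. Then $\E|x-y|^2=2\eta$. Put
\[
\Omega_0=\{x:\ \ip{x}{\gamma x}\le2/q\text{ for all }\gamma\ne\id\}.
\]
This set is $G$-invariant, and its points have trivial stabilizers. Each $\gamma\ne\id$ fixes at most $d/q$ coordinates, so $\E\ip{x}{\gamma x}\le1/q$. Changing one coordinate of $x$ changes this inner product by at most $4/d$. McDiarmid's inequality gives
\[
\P(x\notin\Omega_0)\le|G|\,e^{-d/(8q^2)}\to0.
\]

In the next two steps, $\Xi$ is a finite-valued variable that is conditionally independent of $y$ given $x$. Given a $\sigma$-field with respect to which $(\Xi,x,y)$ is measurable, $(U,V)$ is a copula of depth $r$. The outputs are a unit vector $Z=f(\Xi,U)$ and a point $Z'=g([y],V)\in[y]$. We claim that
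\begin{equation}\label{eq:claim}
\E\ip{Z}{Z'}\le t+o(1).
\end{equation}

\noindent\underline{Step 2: The group element cannot be matched.}
For $y\in\Omega_0$, write $g([y],v)=g_y(v)\,y$ with $g_y(v)\in G$. Since $g$ sees only the orbit, $g_{\gamma y}=g_y\gamma^{-1}$. Put $B(y)=A(g_y)$ on $\Omega_0$, and $B(y)=0$ elsewhere. By Lemma~\ref{lem:hilbert}(a), $B(\gamma y)=\Pi(\gamma)B(y)$.

Let $P=\avg_\gamma\Pi(\gamma)$ be the projection onto invariant vectors. Then $\E B(y)=\E PB(y)$, and $\|PB(y)\|^2\le\tau$ by Lemma~\ref{lem:hilbert}(c). Let $\tilde y$ be an independent copy of $y$. All inner products $\ip{B(y)}{B(\tilde y)}$ are nonnegative. Hence, for every Walsh function $\chi_S$ on the cube,
\[
\|\widehat B(S)\|^2=\E\big[\chi_S(y)\chi_S(\tilde y)\ip{B(y)}{B(\tilde y)}\big]\le\|\E B(y)\|^2\le\tau.
\]
There are at most $(d+1)^j$ sets $S$ with $|S|\le j$. Therefore
\[
\E\big\|\E[B(y)\,|\,x]\big\|^2=\sum_S(1-\eta)^{2|S|}\|\widehat B(S)\|^2\le(d+1)^j\tau+(1-\eta)^{2j}.
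\]
Letting first $n$ and then $j$ tend to infinity shows that the left side is $o(1)$.

Now let $h$ be a $G$-valued Borel map determined by $(\Xi,x)$. Lemma~\ref{lem:hilbert}(b), Jensen's inequality and conditional independence give
\begin{equation}\label{eq:guess}
\P\big(y\in\Omega_0,\ h(U)=g_y(V)\big)^{2^r}\le\E\ip{A(h)}{B(y)}=\E\ip{A(h)}{\E[B(y)\,|\,x]}=o(1).
\end{equation}

\noindent\underline{Step 3: From group elements to costs.}
For $x\in\Omega_0$, let $L=\{\gamma:\ip{Z}{\gamma x}\ge t\}$. Then
\[
|L|^2t^2\le\Big|\sum_{\gamma\in L}\gamma x\Big|^2\le|L|+|L|^2t^2/2,
\]
so $|L|\le\ell:=\lfloor2/t^2\rfloor$. List the elements of $L$ in a fixed order and pad the list. This gives maps $h_1(U),\dots,h_\ell(U)$, determined by $(\Xi,x)$, whose values cover $L$. Put
\[
M=\max_{\gamma\in G}\big|\ip{Z}{\gamma(y-(1-\eta)x)}\big|.
\]
The vector $U$ is independent of $(\Xi,x,y)$. Given $(Z,x)$, each inner product in the maximum is thus a sum of independent centered terms. By Hoeffding's lemma, it is subgaussian with variance proxy $1/d$. Hence $\E M\le\sqrt{2\log(2|G|)/d}\to0$. On the event $x,y\in\Omega_0$,
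\[
\ip{Z}{Z'}\le M+t+\sum_{i=1}^\ell\mathbf 1\{h_i(U)=g_y(V)\}.
\]
The complementary event has probability $o(1)$. Together with \eqref{eq:guess}, this proves \eqref{eq:claim}.

\medskip\noindent\underline{Step 4: The Markov chains.}
Encode the orbits by distinct points of $\R^d$ of norm at most $s$, where $s\in(0,1)$ is small.

For (ii), let $Y_0$ have the law of $[x]$ and set $Y_1=Y_0$. Let $(Y_0',Y_1')$ have the law of $([x],[y])$. At time two, each chain moves to a uniform point of its current orbit.

To bound $W_{\bc}$, start with $Y_0=Y_0'$. At time one, draw $(x,y)$ conditionally on the two orbits, and move to $(\gamma x,\gamma y)$ for an independent uniform $\gamma\in G$. This coupling is bi-causal and costs at most $2\eta+O(s)$.

Now take any flow--copula coupling, with any initial coupling. Using auxiliary randomness, draw $(x,y)$ from its conditional law given $([x],[y])=(Y_0',Y_1')$. By bi-causality, $Y_1'$ is conditionally independent of $Y_0$ given $Y_0'$. Hence $y$ is conditionally independent of $\Xi:=Y_1=Y_0$ given $x$. After modifying the flows on null sets, \eqref{eq:claim} applies to $(Z,Z')=(Y_2,Y_2')$. The cost is therefore at least $2-2t-o(1)$. Under independence, the terminal vectors are independent and centered, so the cost is at most $2+O(s)$.

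For (i), let $\lambda$ be the law of $([x],[y])$. From an orbit, move to a uniform point of it and add Gaussian noise with covariance $s^2I/d$. Using the same $\gamma$ and the same added noise costs at most $2\eta+O(s)$. For any flows, project each output onto its nearest orbit point. This moves each output by at most $s$ in $L^2$. The projected outputs satisfy \eqref{eq:claim} with $\Xi=[x]$, so the cost is at least $2-2t-O(s)-o(1)$. The mean of a uniform orbit point is the orthogonal projection of $x$, respectively $y$, onto the invariant vectors. These two means have nonnegative expected inner product, so independent noise costs at most $2+O(s)$.

For the real-valued version of (ii), encode the orbits by distinct numbers in $(0,s)$. Assign also a distinct number $\iota(z)\in(0,s)$ to each $z\in\Omega$. Replace the terminal state $z$ by the states $\sqrt d\,z_i+\iota(z)$ at times $1+i$, for $i\in[d]$. Each of these states determines $z$, so the transitions after time two are deterministic. The total cost along every pair of paths is $|z-z'|^2+O(s)$, and the preceding bounds apply.

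Choose $t,\eta,s$ small in terms of $\varepsilon$, and then $n$ large. \qed

\subsection{Proof of Theorem~\ref{thm:gaussian}}

Put $C=\Sigma'(Y_0')^\top\Sigma(Y_0)$. The reduction in cost relative to independence is twice the expected inner product of the centered outputs. Its maximum over all couplings is $2\E\|C\|_*$, where $\|\cdot\|_*$ is the sum of the singular values \citep{olkin1982}.

\medskip\noindent\underline{Step 1: The guarantee.}
For orthogonal $p\times p$ matrices $O,O'$, take $\xi=OU^1$ and $\xi'=O'V^1$. Let $\varrho_i$ be the sign of $\ip{COe_i}{O'e_i}$. The reduction in cost is $2\E\sum_i|\ip{COe_i}{O'e_i}|$. Averaging over independent Haar matrices $O,O'$ gives
\[
2p\,\kappa_p\,\E|C\theta|\ \ge\ 2p\,\kappa_p\,\E\ip{(C^\top C)^{1/2}\theta}{\theta}=2\kappa_p\,\E\|C\|_*.
\]
Some deterministic pair $O,O'$ does at least as well.

\medskip\noindent\underline{Step 2: Sharpness.}
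Let $d=Mp$. The state $Y_0$ encodes, by a Borel injection, a list $B=(B_1,\dots,B_M)$ of independent Haar orthogonal $p\times p$ matrices. The state $Y_0'$ encodes an independent uniform index $j\in[M]$. Let $b=b'=0$, let $\Sigma$ stack the matrices $B_1,\dots,B_M$, and let $\Sigma'$ embed $\R^p$ as the $j$-th block. Then $C=B_j$, and the optimal reduction is $2p$.

Fix $\varepsilon>0$. We claim that, for large $M$, every square-integrable $\R^p$-valued function $a(B)$ and all deterministic $z_1,\dots,z_M\in\R^p$ satisfy
\begin{equation}\label{eq:uniform}
\E\,\frac1M\sum_j\big|\ip{B_ja(B)}{z_j}\big|\le(\kappa_p+3\varepsilon)\,\|a\|_{L^2}\|z\|,
\qquad\|z\|^2:=\frac1M\sum_j|z_j|^2.
\end{equation}
Choose a polynomial $\sum_l\beta_lt^l$ within $\varepsilon$ of $|t|$ on $[-1,1]$. For $z_j\ne0$, the vectors $w_j=B_j^\top z_j/|z_j|$ are independent and uniform on the sphere. For every unit vector $u$,
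\[
\frac1M\sum_j|z_j|\,|\ip{u}{w_j}|\le(\kappa_p+2\varepsilon)\|z\|+\sum_l|\beta_l|\,\Big\|\frac1M\sum_j|z_j|\big(w_j^{\otimes l}-\E w_j^{\otimes l}\big)\Big\|.
\]
The last sum does not depend on $u$. By independence, its $L^2$ norm is at most $\|z\|\sum_l|\beta_l|/\sqrt M$. Taking $u=a(B)/|a(B)|$ and applying the Cauchy--Schwarz inequality proves \eqref{eq:uniform}.

Since $\Sigma$ and $\Sigma'$ have full column rank, any flows can be written as $\Sigma\xi(B,U)$ and $\Sigma'\xi'(j,V)$, with $\E|\xi|^2=\E|\xi'|^2=p$. Condition on layer zero and expand $\xi,\xi'$ in Hermite polynomials of layer one. Apply \eqref{eq:mehler}, and then \eqref{eq:uniform} to each pair of coefficients. The Cauchy--Schwarz inequality over the coefficients and over layer zero gives
\[
\E\ip{B_j\xi}{\xi'}\le(\kappa_p+3\varepsilon)\,p.
\]
As $\varepsilon$ is arbitrary, the constant is sharp. \qed

\section{Omitted proofs in Section~\ref{sec: algorithm placeholder}}
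\label{sec: algorithm placeholder}
\addtocounter{section}{0}

\subsection{Proof of Theorem~\ref{thm:universal}}

\noindent\underline{Step 1: Realizing a permutation.}
Fix a permutation $\sigma$ of $[k]$. Call card $a$ \emph{aligned} if its position in the first deck equals the position of $\sigma(a)$ in the second. For a pair of positions in $M_j$, use correlation $-1$ if one of them holds some card $a$ in the first deck and the other holds $\sigma(a)$ in the second. Otherwise use $+1$.

A pair that contains an aligned card receives correlation $+1$, so that card remains aligned. For an unaligned card, its position is paired with the position of its partner with conditional probability $1/(k-1)$. In that case exactly one deck swaps, and the card becomes aligned. After $r$ layers, each card is unaligned with probability at most
\[
\delta:=\Big(1-\frac1{k-1}\Big)^r.
\]
The position $J$ is independent of both decks. Thus the selected cards $a,b$ satisfy $b=\sigma(a)$ with probability at least $1-\delta$, and $a$ is uniform.

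By Birkhoff's theorem, every law $Q$ on $[k]^2$ with uniform marginals is a mixture of laws induced by permutations. Choose the mixture weights of least Euclidean norm, which are Borel in $Q$, and draw $\sigma$ from them using $\zeta^*$. Then $(a,b)$ is within $\delta$ of $Q$ in total variation and is independent of $\zeta$.

\medskip\noindent\underline{Step 2: Discretizing the target.}
Let $(Y,Y')\sim\pi$. Using independent auxiliary randomness, draw $\xi_n$ from the conditional law of a uniform variable $\xi$ given $F_n(Y_{n-1},\xi)=Y_n$. Draw $\xi_n'$ in the same way. By bi-causality, each of $\xi_n$ and $\xi_n'$ is uniform given the enlarged joint past. There are Borel maps $\Psi,\Psi'$ with $Y=\Psi(Y_0,\xi)$ and $Y'=\Psi'(Y_0',\xi')$.

Put $a_n=\lceil k\xi_n\rceil$ and $b_n=\lceil k\xi_n'\rceil$. With independent uniforms $\zeta_n$, set
\[
\xi_n^k=(a_n-\zeta_n)/k,\qquad \xi_n'^{\,k}=(b_n-\zeta_n)/k.
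\]
Let $\pi^k$ be the law of $\big(\Psi(Y_0,\xi^k),\Psi'(Y_0',\xi'^{\,k})\big)$. The vector $(Y_0,\xi^k)$ has the same law as $(Y_0,\xi)$, and differs from it by at most $1/k$ in each coordinate. The same holds for the second process. Lemma~\ref{lem:lusin}(a) shows that $\pi^k\to\pi$ weakly. If the simulators are constant on the intervals, both paths are unchanged and $\pi^k=\pi$.

\medskip\noindent\underline{Step 3: Running the algorithm.}
Let $Q_n$ be the conditional law of $(a_n,b_n)$ given $(Y_0,Y_0')$ and the earlier pairs of labels. It has uniform marginals, and we define it to be uniform on null histories. In period $n$, apply Step 1 to $Q_n$, evaluated at the labels generated so far. A stepwise maximal coupling gives $\mathrm{TV}(\pi^{k,r},\pi^k)\le N\delta$.

Letting $k\to\infty$ and $r/k\to\infty$ gives $\pi^{k,r}\to\pi$ weakly. The marginals are fixed, so the stated costs are uniformly integrable and their expectations converge. Taking the infimum over $\pi$ completes the proof. \qed

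\subsection{Proof of Corollary~\ref{cor:three}}

Let $\lambda$ be uniform on the four edges of a cycle, and let every transition be uniform on $\mathbb Z_3$. On edge $e$, charge $\mathbf 1\{z'\ne z+s_e\}$, where $s_e=1$ on one edge and $s_e=0$ on the others. To express this as a stage cost, include the starting state in the next state. Clearly $W_{\bc}(\lambda)=0$. Theorem~\ref{thm:universal} with $k=6$ gives the upper bound.

For the lower bound, let $\delta_e$ be the failure probability on edge $e$. Lemma~\ref{lem:round}, with the discrete metric, gives sign maps that fail with probability at most $3^r\delta_e$. Traverse the cycle $2^r$ times. By \eqref{eq:law}, the noise returns to its initial value. If no edge fails along the way, the output has been shifted by $\pm2^r\ne0$ modulo $3$, which is impossible. The union bound gives $1\le6^r\sum_e\delta_e$. The cost is $\frac14\sum_e\delta_e$, which proves the claim. \qed

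\section{Omitted proofs in Section~\ref{sec:application}}

\subsection{Proof of Corollary~\ref{cor:hedging}}

\noindent\underline{Step 1: The last transition.}
The optimal map from $\Sigma_\theta\xi$ to $\Sigma_{\theta+\pi/4}\xi'$ is $\xi'=O\xi$, where $O$ is the orthogonal polar factor of $\Sigma_{\theta+\pi/4}\Sigma_\theta$. This matrix is conjugate by a rotation to
\[
\Sigma_{\pi/4}\Sigma_0=\begin{pmatrix}6&1\\3&2\end{pmatrix}.
\]
Its determinant is positive, so $O=R_\phi$, where $\phi$ maximizes $8\cos\phi+2\sin\phi$. Thus $\tan\phi=1/4$, and the optimal cost is $v:=20-4\sqrt{17}$ for all four pairs of regimes.

The regimes form the cycle $0\to\pi/4\to\pi/2\to3\pi/4\to\pi$, with $\Sigma_\pi=\Sigma_0$. Its holonomy is conjugate to $R_{4\phi}$. The number $e^{2i\phi}=(15+8i)/17$ is not an algebraic integer, so it is not a root of unity. Hence $H$ is infinite.

Theorem~\ref{thm:holonomy} now gives $\Delta>0$, depending only on $r$, with the following property. Take any flows, and one state in each regime for each process. On at least one of the four resulting pairs, every copula of depth $r$ costs at least $v+\Delta$.

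\medskip\noindent\underline{Step 2: The value and non-attainment.}
Under any bi-causal coupling, the innovations are centered given the past. The cost therefore equals
\begin{equation}\label{eq:decomp}
2+v+\E|Y_0-Y_0'|^2+\E|\xi_1-\xi_1'|^2+\big(\E|Y_2-Y_2'|^2-v\big).
\end{equation}
The last three terms are nonnegative and can vanish together. This gives the value.

If a flow--copula coupling is optimal, then $(Y_1,Y_1')=(\xi_1,Y_0+\xi_1)$ is a nondegenerate Gaussian vector in $\R^4$. Moreover, the conditional cost of the last transition equals $v$ almost surely. Thus, for Lebesgue-almost every pair of states, some copula achieves $v$ with the given flows. By Fubini's theorem, we can choose one state in each regime for each process so that this holds for all four pairs. This contradicts Step 1 and proves (i).

\medskip\noindent\underline{Step 3: The uniform gap.}
Let $D_\pm$ be the balls of radius $s$ around $(\pm2,0)$. Choose $s\in(0,1)$ so that
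\[
\sqrt{v+\Delta}-2\Lambda s\ge\sqrt{v+\Delta/2}.
\]
Apply Step 1 to the centers. By the Lipschitz bound and the triangle inequality in $L^2$, on at least one of the four sets $D_\pm\times D_\pm$ every copula has conditional cost at least $v+\Delta/2$. The last term of \eqref{eq:decomp} is therefore at least
\[
\frac\Delta2\,\min_{i,j\in\{+,-\}}\P\big((Y_1,Y_1')\in D_i\times D_j\big).
\]
Suppose the excess cost tends to zero along a sequence of couplings as in (ii). By \eqref{eq:decomp}, $(Y_1,Y_1')$ converges in law to the nondegenerate Gaussian vector of Step 2. The displayed minimum then has a positive limit, a contradiction. \qed

\end{document}
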